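# Missing Mass Converts Boundary Mass into a Label Budget for Every Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is often judged by how much probability it places near the boundary of a task. Existing conversions of this boundary mass into a number of labels assume a particular kind of feature distribution. We give the conversion for every distribution. Let $M_n(S)$ be the largest expected missing mass, after $n$ draws, of a family of disjoint cells with total boundary mass at most $S$. This quantity uses no labels. The minimax error for tasks of boundary mass at most $S$ is at least $M_n(S)/2$ with $n$ labels, and at most $C\big(1/n+\sum_{j\le\lceil\log_2 n\rceil}M_{2^jn}(S)\big)$ with $8n$ labels. The constant is universal, and nothing is assumed about dimension, smoothness or tails. Apart from the term $1/n$, the bounds differ by $O(\log n)$. They agree up to a constant when the learning curve is a power law, and the logarithm is necessary in general. We also show that adaptive label acquisition improves on the best non-adaptive design by at most the same factor, and we determine the agnostic minimax rate up to $O(\log^3 n)$.

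## 1 Introduction

Unlabeled features are cheap once a backbone is frozen, while labels are not. One would therefore like to read the label budget of a task from the geometry of the feature distribution. Zhang et al. [2026] propose a diagnostic for this purpose. For a feature law $P$ with density $p$ on $\mathbb R^d$ and a decision region $A$, they define the boundary mass and the effective boundary complexity
$$
b(A)=2\int_{\partial A}p\,d\mathcal H^{d-1},\qquad \psi_{\rm eff}(A)=\frac{b(A)}{\min\{P(A),P(A^c)\}}. \tag{1}
$$
They derive how these quantities change under a representation map and observe that they correlate with label demand.

This leaves open how many labels a given boundary mass costs. Their local-vote bound $\widetilde O(\psi_{\rm eff}\,n^{-1/d})$ needs uniform control of small balls and tube remainders, and it is uninformative in high dimension. Their lower bounds concern special families or assume that a packing is given. The answer must involve $P$ itself. A boundary of mass zero is easy to learn when the features form two clusters, and hard when they form a million.

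We show that this example describes the general obstruction. An adversary can spend boundary mass to cut out small cells and label them independently. The learner must then guess on every cell that contains no training point. For every feature distribution, this strategy is optimal up to one logarithm.

**Contributions.**

- **A label-budget law for every distribution.** Theorem 1 bounds the minimax error above and below by one label-free profile. It gives the exact order of every power-law learning curve with exponent below one. Proposition 1 shows that its logarithm cannot be removed.
- **A representation that realizes the law.** Theorem 2 constructs a smoothing kernel that works for all tasks of a given boundary mass. A linear probe on its features attains the bound, with logarithmically more labels.
- **Acquisition and noise.** Theorem 3 characterizes active learning and shows that reacting to observed labels gives almost no advantage. Theorem 4 gives the agnostic rate.

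Throughout, the learner knows $P$ and the bound $S$ on boundary mass. The results concern the worst task of a given boundary mass, and they count labels rather than running time.

## 2 The Missing-Mass Profile

We use the reduced boundary $\partial^*A$ in (1). Let $\mathcal A$ be the algebra of Borel sets of locally finite perimeter with $b(A)<\infty$. The proofs use only the following property, verified in Appendix A.

**Definition 1 (Cut functional).** Let $(\mathcal X,P)$ be a standard Borel probability space and $\mathcal A$ an algebra of measurable sets. A map $b:\mathcal A\to[0,\infty)$ is a *cut functional* if every finite partition $V\subset\mathcal A$ of $\mathcal X$ has weights $c_{uv}\ge0$ such that
$$
b(A)=\sum_{\{u,v\}\subset V}c_{uv}\,|\mathbf 1_A(u)-\mathbf 1_A(v)|\quad\text{for every union $A$ of cells of $V$.}
$$

Other examples are the cut size in a weighted graph and the probability that two augmentations of an input receive different labels. All theorems below hold for every cut functional.

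Fix $S>0$ and let $\mathcal C_S=\{A\in\mathcal A:b(A)\le S\}$. A possibly randomized learner sees $n$ independent points from $P$, labeled by $\mathbf 1_A$, and outputs $\hat f:\mathcal X\to[0,1]$. The minimax error is
$$
R_n(S)=\inf_{\hat f}\ \sup_{A\in\mathcal C_S}\mathbb E\,\|\hat f-\mathbf 1_A\|_{L^1(P)} .
$$

**Definition 2 (Missing-mass profile).** Let
$$
M_n(S)=\sup\Big\{\sum_{D\in\mathcal D}P(D)(1-P(D))^n:\ \mathcal D\subset\mathcal A\text{ finite and disjoint},\ \sum_{D\in\mathcal D}b(D)\le S\Big\}.
$$

The sum is the expected mass of the cells that $n$ draws miss [Good, 1953]. We omit $S$ when it is fixed. The letters $c,C$ denote positive universal constants. For a nonincreasing sequence $F$ and $n\ge2$, put
$$
\ell(n)=\lceil\log_2n\rceil,\qquad \Sigma_n[F]=\frac1n+\sum_{j=0}^{\ell(n)}F_{2^jn}\ \le\ \frac1n+CF_n\log n .
$$

**Theorem 1 (Label-budget law).** For every $P$, every $S>0$ and every $n\ge2$,
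$$
R_n(S)\ge\tfrac12M_n(S),\qquad R_{8n}(S)\le C\,\Sigma_n[M(S)] .
$$

Thus $n$ labels do not give error $\varepsilon$ if $M_n>2\varepsilon$, while $8n$ labels do if $M_n\log n+1/n\le c\varepsilon$. The logarithm is that of the number of labels. The dimension and the size of the space enter only through $M_n$. When the profile decays polynomially, the sum is geometric and the logarithm disappears.

**Corollary 1 (Scaling laws).** Let $0<\beta<1$. Then $R_n=O(n^{-\beta})$ if and only if $M_n=O(n^{-\beta})$. The same equivalence holds with $\Theta$ in place of $O$.

The law also applies to the normalized diagnostic, provided that its class contains a balanced task with some room to spare.

**Corollary 2 (Effective boundary complexity).** Let $R_n^\psi$ be the minimax error over $\{A:\psi_{\rm eff}(A)\le\psi\}$. Then $R^\psi_{8n}\le C\,\Sigma_n[M(\psi)]$. If some $A_0$ has $P(A_0)\in[\frac14,\frac34]$ and $\psi_{\rm eff}(A_0)\le\psi/8$, then $R_n^\psi\ge M_n(\psi)/256-1/n$.

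The profile can be bounded by a multiway Cheeger constant. Let $h_N$ be the infimum of $\max_i b(D_i)/P(D_i)$ over $N$ disjoint sets of positive mass.

**Corollary 3 (Multiway Cheeger bound).** For all $N\ge1$ and $n\ge2$,
$$
R_{8n}(S)\le C\Big(\frac Nn+\frac{S\log n}{h_N}\Big).
$$

## 3 Related Work

**Boundary theory.** Density-weighted boundary area was proposed as a measure of low-density separation by Narayanan et al. [2006]. Analyses of the cluster assumption treat regular, separated clusters [Rigollet, 2007; Singh et al., 2008]. For Gaussian features, surface area controls learnability through polynomial approximation [Klivans et al., 2008; Pesenti et al., 2026]. Bizeul and Klartag [2025] study Lipschitz regression under log-concave laws. These results use the structure of the distribution, and in the Gaussian case they resolve rates inside our logarithmic gap. For a fixed distribution, covering numbers characterize learnability [Benedek and Itai, 1991], but they must still be computed for the class at hand.

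**Graph label prediction.** Guillory and Bilmes [2009] bound the error of min-cut prediction in terms of the query set. Cesa-Bianchi et al. [2010] find optimal queries on trees up to constants and leave general graphs open. Cohen-Addad et al. [2025] and John et al. [2026] approximate the Guillory–Bilmes objective on general graphs. Their losses, like those of tree cut sparsifiers [Räcke and Shah, 2014], grow with the number of vertices and give no bound in the continuum. The gains from adaptivity found by Castro and Nowak [2008] and Dasarathy et al. [2015] rely on conditions that exclude small hidden components. A bound on boundary mass allows such components.

**Representation geometry.** HaoChen et al. [2021] bound the probe error of spectral contrastive features by the cut size divided by the *square* of a multiway conductance, up to logarithms. Corollary 3 has the first power, and Theorem 1 supplies a lower bound on every instance. Their representation minimizes an explicit loss, whereas ours comes from a minimax argument.

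**Techniques.** Several ingredients come from graph partitioning. We use spreading metrics [Even et al., 2000], capacity-constrained transport [Korman and McCann, 2015], and the filtering of Lin and Vitter [1992]. Lemma 4 uses locality-sensitive hashing [Indyk and Motwani, 1998] and is in the spirit of the random partitions of Bansal et al. [2014] and Lee et al. [2014]. The step that joins them here is a doubling inequality, (5) and (7) below. It bounds the gain from doubling the resolution by the profile at that resolution.

## 4 Representations, Acquisition and Noise

### 4.1 A label-free smoothing kernel

Call $k:\mathcal X^2\to[0,m]$ an *$m$-kernel* if it is symmetric and $\int k(x,y)\,dP(y)=1$ for almost every $x$. Such a kernel spreads each point over mass at least $1/m$. Its disagreement on a task is
$$
\mathcal E_k(A)=\iint k(x,y)\,|\mathbf 1_A(x)-\mathbf 1_A(y)|\,dP(x)\,dP(y).
$$
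For real $m\ge1$, let $W_m(S)$ be the supremum of $\sum_DP(D)$ over the families of Definition 2 whose cells all have mass at most $1/m$. Since $(1-1/m)^m\ge1/4$ for $m\ge2$,
$$
W_m\le4^{n/m}M_n\qquad(m\ge2). \tag{2}
$$

**Theorem 2 (Smoothing kernel).** For every real $m\ge2$ there is an $m$-kernel $k_m$ with
$$
\sup_{A\in\mathcal C_S}\mathcal E_{k_m}(A)\le\Delta_m:=C\,\Sigma_m[W(S)] .
$$

The proof turns a distribution over tasks into a metric, namely the probability that two points receive different labels. Doubling $m$ lowers the cost of the best kernel in this metric by $O(W_m+1/m)$. After about $\log_2m$ doublings, hashing with random tasks bounds the remaining cost. This last step keeps the dimension out of the bound.

**Corollary 4 (Linear probe).** Let $m\ge2$ be an integer and $\phi(x)=k_m(x,\cdot)\in L^2(P)$. Suppose that $A\in\mathcal C_S$ and that the labels $Y_i\in\{\pm1\}$ are flipped independently with probability $\eta<1/2$. The linear probe $\operatorname{sign}\langle\sum_{i\le n}Y_i\phi(X_i),\phi(x)\rangle$ has expected disagreement with $A$ at most
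$$
C\,\Sigma_m[M(S)]+\exp\!\big(-(1-2\eta)^2n/(12m)\big).
$$

This is a local vote in which Euclidean balls are replaced by the kernel. It needs no tube expansion and no coverage assumption.

### 4.2 Label acquisition

Let $R_n^{\rm ad}(S)$ be the minimax error of learners that adaptively query the labels of $n$ arbitrary points. Let $R_n^{\rm na}(S)$ be the same quantity when all queries are chosen, possibly at random, before any label is seen. Clearly $R_n^{\rm ad}\le R_n^{\rm na}\le R_n$.

Against such learners, the adversary must also hide the location of the cells. A *packing* is a finitely supported weight $\omega\ge0$ on the nonempty sets of $\mathcal A$ with $\sum_{D\ni x}\omega_D\le1$ for every $x$. Its mass is $P(\omega)=\sum\omega_DP(D)$ and its cost is $b(\omega)=\sum\omega_Db(D)$. It is *$n$-spread* if
$$
\sum_{D\ni z}\omega_DP(D)\le P(\omega)/n\quad\text{for every point }z,
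$$
so that no query touches more than a $1/n$ share of its mass. Let $H_n(S)$ be the supremum of $P(\omega)$ over $n$-spread packings of cost at most $S$.

**Theorem 3 (Acquisition law).** For every $P$, $S>0$ and $n\ge2$,
$$
H_{2n}\le C\big(R_n^{\rm ad}+1/n\big),\qquad R^{\rm na}_{2n}\le C\,\Sigma_n[H].
$$
Consequently,
$$
R^{\rm na}_{4n}\le C\,\Sigma_n[R^{\rm ad}]\le C'\big(R^{\rm ad}_n\log n+1/n\big).
$$
For $0<\beta<1$, if one of $H_n$, $R_n^{\rm ad}$ and $R_n^{\rm na}$ is $\Theta(n^{-\beta})$, then all three are.

Choosing where to query can matter a great deal. Consider one atom of mass $1-\varepsilon$ and $N$ atoms of mass $\varepsilon/N$, with $b\equiv0$. Error $\varepsilon/10$ requires order $N/\varepsilon$ random labels, but only $N+1$ chosen ones. Theorem 3 says that, up to the logarithm, any such gain can be obtained from the unlabeled geometry alone.

### 4.3 Arbitrary labels

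Now let $Y\in\{\pm1\}$ have an arbitrary conditional law given $X\sim P$. Let $R_n^{\rm ag}(S)$ be the minimax expected excess error over the best classifier in $\mathcal C_S$, given $n$ independent examples. Put
$$
G_n(S)=\max_{1\le m\le n}\sqrt{m/n}\,\big(M_m(S)+1/m\big).
$$

**Theorem 4 (Agnostic law).** For every $P$, $S>0$ and $n\ge2$,
$$
c\,G_n(S)\le R_n^{\rm ag}(S)\le C\,G_n(S)\log^3n .
$$

In particular, a profile of order $n^{-\beta}$ gives the agnostic exponent $\min\{\beta,1/2\}$.

## 5 Examples and Sharpness

### 5.1 Normal and tangent scaling

Let $P$ be uniform on an open box of volume $v$ in $\mathbb R^d$, where $d\ge2$. For fixed $S$ and large $n$, the profile is $M_n(S)\asymp_d S(v/n)^{1/d}$ (Appendix F). Theorem 1 recovers a label budget of order $v(S/\varepsilon)^d$ as $\varepsilon\to0$.

Set $S$ to the boundary mass of a coordinate midplane. Stretching the normal direction by $s$ divides $S$ by $s$ and multiplies $v$ by $s$. The expression for the budget is multiplied by $s^{1-d}$. Stretching a tangent direction leaves $S$ unchanged, as the pushforward law of Zhang et al. [2026] predicts, but multiplies the expression by $s$. Comparing worst-case budgets of two representations therefore requires their profiles as well as their boundary masses.

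### 5.2 The logarithm is necessary

The box attains the lower bound of Theorem 1 up to a constant. The next example attains the upper bound.

**Proposition 1 (Sharpness).** For all $n\ge2$ and $n'\ge1$ there are $S>0$ and a density, positive and continuous on an open cube and zero elsewhere, such that
$$
M_n(S)\le C/\log n,\qquad R_{n'}(S)\ge R_{n'}^{\rm ad}(S)\ge1/8 .
$$

The factor $\log n$ thus remains necessary if $8n$ is replaced by any function of $n$.

## 6 Conclusion

The label budget of a given boundary mass is determined, up to a logarithm in the error, by how much unseen probability that boundary mass can enclose. This holds for every feature distribution, and related profiles govern chosen queries and noisy labels. We have not determined the exact worst-case gain from adaptivity, the best power of the logarithm in Theorem 4, or the number of unlabeled points needed to estimate the profile.

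# Appendix

## A Geometric Tools

**Boundary mass is a cut functional.** Take a finite partition of $\mathbb R^d$ into sets of locally finite perimeter. At $\mathcal H^{d-1}$-almost every point, either one cell has density one, or the point lies on the reduced boundaries of exactly two cells, each of density $1/2$. Moreover, the reduced boundary of a set agrees with its set of density-$1/2$ points up to an $\mathcal H^{d-1}$-null set [Ambrosio et al., 2000, Theorems 4.17 and 3.61]. Definition 1 follows with $c_{uv}=2\int_{\partial^*u\cap\partial^*v}p\,d\mathcal H^{d-1}$.

Every cut functional vanishes on $\emptyset$ and $\mathcal X$. It is subadditive under unions and symmetric differences.

### A.1 From packings to disjoint cells

**Lemma 1 (Knapsack).** Suppose that finitely many items have values in $[0,v]$ and nonnegative costs, with total value $T$ and total cost $B$. For any $S>0$, some subfamily has cost at most $S$ and value at least $T\min\{1,S/B\}-v$.

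*Proof.* Assume $B>S$. Order the items by decreasing value per unit cost, with free items first. The shortest prefix of cost above $S$ has value at least $TS/B$. Remove its last item. ∎

Write $U_m=W_m(S)+1/m$. This is nonincreasing in $m$.

**Lemma 2 (Rounding).** Let $\omega$ be a packing whose sets have mass at most $1/m$. If $b(\omega)\le tS$ with $t\ge1$, then $P(\omega)\le6tU_m$.

*Proof.* After dividing $\omega$ by $t$, we may take $t=1$. Select each $D$ independently with probability $\omega_D/2$. A point with $s=\sum_{D\ni x}\omega_D\le1$ is covered with probability at least $1-e^{-s/2}\ge s/3$. The covered mass $T$ therefore satisfies $\mathbb ET\ge P(\omega)/3$.

Make the selected sets disjoint by removing from each one its predecessors. In the partition generated by the support of $\omega$, a pair of cells is separated by at most two new sets. It is separated by none unless some selected set separates it. The total boundary mass $B$ of the new sets thus satisfies $\mathbb EB\le b(\omega)\le S$. Lemma 1 gives $T\le U_m(1+B/S)$. Take expectations. ∎

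### A.2 The disagreement metric

Let $\mathcal F\subset\mathcal C_S$ be finite and let $\pi$ be a probability distribution on $\mathcal F$. Let $V$ be the finite partition generated by $\mathcal F$, and identify each point with its cell. Some cells may have mass zero. Define
$$
\rho(x,y)=\pi\{A:\mathbf 1_A(x)\ne\mathbf 1_A(y)\}.
$$
This is a pseudometric on $V$, bounded by one, and
$$
\sum_{\{u,v\}}c_{uv}\,\rho(u,v)=\mathbb E_\pi b(A)\le S. \tag{3}
$$
Lipschitz constants and closed balls $B(x,t)$ refer to $\rho$.

**Lemma 3 (Level sets).** Let $\lambda$ be a measure on $V$. Let $g_z:V\to[0,2]$ be 2-Lipschitz functions such that $\lambda\{z:g_z(x)>0\}\le1$ for every $x\in V$. Give each level set $\{g_z>t\}$, $t>0$, the weight $\frac14\lambda_z\,dt$. The result is a packing of cost at most $S$ and mass $\frac14\sum_z\lambda_z\int g_z\,dP$.

*Proof.* The weight covering $x$ is $\frac14\sum_z\lambda_zg_z(x)\le1$. Integrating this gives the mass. The weight separating $u$ from $v$ is $\frac14\sum_z\lambda_z|g_z(u)-g_z(v)|$. Only centers of total $\lambda$-measure at most two contribute, so this is at most $\rho(u,v)$. Apply (3). ∎

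For $m>1$, define the radius
$$
r_m(x)=\min\{t\ge0:P(B(x,t))>1/m\}.
$$
It is 1-Lipschitz and at most one. Also $P\{y:\rho(x,y)<r_m(x)\}\le1/m$.

**Lemma 4 (Hashing).** For $m\ge4$ there is a packing of cost at most $3S\ln m$ and mass at least $\frac14\int r_m\,dP$, all of whose sets have mass at most $4/m$.

*Proof.* Write $r=r_m$ and $L=\ln m$. For $t>0$, consider the layer $\{t<r\le2t\}$. Draw a Poisson number of independent tasks from $\pi$, with mean $L/t$. Split the layer into the atoms that they generate, and keep the atoms of mass at most $4/m$. Give a set the weight $\int_0^\infty\Pr(\text{it is a kept atom at level }t)\,dt$.

**Step 1: Mass.** A point $x$ lies in the layer exactly when $t\in[r(x)/2,r(x))$. It is therefore covered with weight at most $1/2$, so we have a packing. For such $t$, a point $y$ with $\rho(x,y)\ge r(x)$ shares the atom of $x$ with probability at most $e^{-L\rho(x,y)/t}\le1/m$. The other points have total mass at most $1/m$. The atom of $x$ thus has expected mass at most $2/m$, and it is kept with probability at least $1/2$. Hence $x$ is covered with weight at least $r(x)/4$.

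**Step 2: Cost.** Fix $u,v\in V$. The levels at which exactly one of them lies in the layer have length at most $\frac32|r(u)-r(v)|\le\frac32\rho(u,v)$. At these levels one atom separates them. If both lie in the layer, they fall in different atoms with probability at most $L\rho(u,v)/t$, and then two atoms separate them. The separating weight is at most
$$
\tfrac32\rho(u,v)+\int_{r(u)/2}^{r(u)}\frac{2L\rho(u,v)}t\,dt\le3L\rho(u,v).
$$
Apply (3). ∎

## B Proof of Theorem 2 (Smoothing Kernel)

Fix $\mathcal F$, $\pi$ and $\rho$ as in Appendix A.2. For $m\ge2$, let $w_m$ be the minimum of $\iint k\rho\,dP\,dP$ over functions $0\le k\le m$ on $V\times V$ whose integral in either variable equals one. Only cells of positive mass are involved. The program is feasible because $k\equiv1$ is allowed. Linear programming duality gives
$$
w_m=\max_{a,a'}\Big[\int a\,dP+\int a'\,dP-m\iint\big(a(x)+a'(y)-\rho(x,y)\big)_+\,dP(x)\,dP(y)\Big]. \tag{4}
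$$

**Step 1: A Lipschitz dual solution.** Take a maximizer $(a,a')$. For every $x\in V$, including cells of mass zero, replace $a(x)$ by
$$
\min\big\{t:P\{y:\rho(x,y)-a'(y)\le t\}>1/m\big\}.
$$
This value maximizes the concave function $t\mapsto t-m\int(t+a'(y)-\rho(x,y))_+\,dP(y)$. The pair therefore remains optimal. The new $a$ is 1-Lipschitz, because changing $x$ to $x'$ changes each $\rho(x,y)$ by at most $\rho(x,x')$.

For $y$ of positive mass, put
$$
g_y(x)=\big(a(x)+a'(y)-\rho(x,y)\big)_+ .
$$
Each $g_y$ is 2-Lipschitz. The definition of $a$ gives $P\{y:g_y(x)>0\}\le1/m$ for every $x\in V$. Optimality in the variable $a'(y)$ gives $P\{x:g_y(x)>0\}\le1/m$. In particular $g_y$ has a zero, so $g_y\le2$.

**Step 2: Doubling.** Apply Lemma 3 with $\lambda=mP$. The resulting packing has cost at most $S$, and its sets have mass at most $1/m$. Lemma 2 gives
$$
m\iint g_y(x)\,dP(x)\,dP(y)\le24U_m .
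$$
Using the same pair $(a,a')$ in (4) with $2m$ in place of $m$ yields
$$
w_m-w_{2m}\le24\,U_m. \tag{5}
$$

**Step 3: The last scale.** The function $g_y$ is positive on $\{x:\rho(x,y)<g_y(y)/2\}$. This set therefore has mass at most $1/m$, which implies $g_y(y)\le2r_m(y)$. By (4),
$$
w_m\le\int(a+a')\,dP\le\int g_y(y)\,dP(y)\le2\int r_m\,dP .
$$
For $m\ge4$, Lemmas 4 and 2 now give
$$
w_m\le144\,U_{m/4}\ln m. \tag{6}
$$

**Step 4: Summation.** Let $\ell=\ell(m)$. Sum (5) over $m,2m,\dots,2^{\ell+1}m$. Then apply (6) at $2^{\ell+2}m$, whose logarithm is at most $2(\ell+1)$. Monotonicity of $U$ gives
$$
w_m\le24\sum_{j=0}^{\ell+1}U_{2^jm}+288(\ell+1)U_{2^\ell m}\le336\sum_{j=0}^{\ell}U_{2^jm}\le\Delta_m .
$$

**Step 5: One kernel for all tasks.** We have $\iint k\rho\,dP\,dP=\mathbb E_\pi\mathcal E_k(A)$, and Step 4 holds for every $\pi$ on $\mathcal F$. The finite-dimensional minimax theorem gives one $k$ with $\mathcal E_k(A)\le\Delta_m$ for all $A\in\mathcal F$. Averaging $k$ with its transpose makes it symmetric and preserves $\mathcal E_k$.

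The $m$-kernels form a weakly compact subset of $L^2(P\otimes P)$. Each constraint $\mathcal E_k(A)\le\Delta_m$ is weakly closed, and any finitely many of these constraints can be met. Hence all of them can. ∎

## C Proofs of Theorem 1 and Corollaries 1–4

**Lower bound.** Take a family $\mathcal D$ from Definition 2. Let $A$ contain each cell independently with probability $1/2$. Then $A\in\mathcal C_S$. If no sample falls in $D$, the label of $D$ is independent of the data, and the expected loss on $D$ is $P(D)/2$. Summing over $D$ gives $R_n\ge M_n/2$.

**Upper bound.** Split the $8n$ examples into two batches of size $4n$, and give each example an independent uniform mark in $[0,1]$. For $0\le i\le I:=\lfloor\log_2n\rfloor-1$, put $m_i=n/2^i$. Note that $2\le m_I<4$.

At a test point $x$, level $i$ scans batch $i\bmod2$. It accepts an example $X$ if the mark of $X$ is at most $k_{m_i}(x,X)/m_i$. Use the smallest level that accepts an example, and predict the label of the first example it accepts. If all levels fail, predict zero.

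At level $i$, each example is accepted with probability $1/m_i$. An accepted example has law $k_{m_i}(x,y)\,dP(y)$. Level $i\ge1$ is used only if level $i-1$ fails. That event depends on the other batch and has probability
$$
(1-1/m_{i-1})^{4n}\le e^{-2\cdot2^i}.
$$
Level $I$ fails with probability at most $e^{-n}$. Theorem 2 therefore gives
$$
R_{8n}\le\Delta_n+\sum_{i=1}^Ie^{-2\cdot2^i}\Delta_{m_i}+e^{-n}.
$$
The sum defining $\Delta_{m_i}$ has at most $i$ terms with index below $n$. By (2), each is at most $4^{2^i}M_n$. Every other term has the form $W_{2^jn}\le4M_{2^jn}$ with $0\le j\le\ell(n)$. Hence
$$
\Delta_{m_i}\le C(i+1)4^{2^i}\,\Sigma_n[M].
$$
The series $\sum_i(i+1)(4/e^2)^{2^i}$ converges, which proves Theorem 1. ∎

**Proof of Corollary 1.** If $M_n=O(n^{-\beta})$, then $\Sigma_n[M]=O(n^{-\beta})$. Together with $M_n\le2R_n$ and monotonicity in $n$, this proves the first equivalence. It also shows that $M_n=\Theta(n^{-\beta})$ implies $R_n=\Theta(n^{-\beta})$.

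Conversely, suppose that $R_n=\Theta(n^{-\beta})$. Then $M_n=O(n^{-\beta})$. For every $J\ge1$ and all large $n$,
$$
a_1n^{-\beta}\le\Sigma_n[M]\le1/n+JM_n+a_22^{-J\beta}n^{-\beta},
$$
where $a_1,a_2>0$ do not depend on $n$ or $J$. Choosing $J$ large gives $M_n=\Omega(n^{-\beta})$. ∎

**Proof of Corollary 2.** The upper bound follows from $b\le\psi_{\rm eff}$.

For the lower bound, take a family with total boundary mass at most $\psi$ and expected missing mass $\mu$. Each cell contributes at most $1/n$ to $\mu$. Apply Lemma 1 first with costs $b(D)$ and then with costs $P(D)$. We obtain a subfamily with boundary mass at most $\psi/16$, total mass at most $1/8$, and expected missing mass at least $\mu/128-2/n$.

Flip the labels of $A_0$ independently with probability $1/2$ on each of these cells. Since $b(A_0)\le\psi/16$, every resulting task has boundary mass at most $\psi/8$. Both of its classes have mass at least $1/8$, so $\psi_{\rm eff}\le\psi$. The lower-bound argument for Theorem 1 applies. ∎

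**Proof of Corollary 3.** In a disjoint family, fewer than $N$ cells have $b(D)<h_NP(D)$. Each contributes at most $1/n$ to the missing mass. The other cells have total mass at most $S/h_N$. Thus $M_n\le N/n+S/h_N$. Substitute this into Theorem 1. ∎

**Proof of Corollary 4.** The function $k(x,y)=\langle\phi(x),\phi(y)\rangle$ is an $m$-kernel that describes two steps of $k_m$. The triangle inequality gives $\mathcal E_k(A)\le2\Delta_m$, and (2) gives $\Delta_m\le C\Sigma_m[M]$. By Markov's inequality,
$$
\int k(x,y)\,|\mathbf 1_A(x)-\mathbf 1_A(y)|\,dP(y)\le\tfrac14
$$
outside a set of points $x$ of mass at most $8\Delta_m$.

Fix an $x$ where this holds, and multiply the votes $Y_ik(x,X_i)$ by the clean label of $x$. They have mean at least $(1-2\eta)/2$, second moment at most $m$, and absolute value at most $m$. Bernstein's inequality bounds the probability of a nonpositive sum by $\exp(-(1-2\eta)^2n/(12m))$. ∎

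## D Proof of Theorem 3 (Acquisition Law)

### D.1 Lower bound for adaptive learners

Put $\kappa=2^{-10}$. Let $\omega$ be a $2n$-spread packing of cost at most $S$ and mass $\varepsilon$. We may assume $\varepsilon\ge1/(2\kappa n)$, since otherwise $\varepsilon\le C/n$.

**Step 1: A random task.** Draw independent bits $\xi_D$ with means $\kappa\omega_D$. Let $A$ consist of the points that lie in an odd number of selected sets. Put
$$
B=\sum_D\xi_Db(D),\qquad T=\sum_D\xi_DP(D).
$$
Then $b(A)\le B$ and $\Pr(B>S)\le\kappa$. Integrating the spread condition over $z\sim P$ gives $\sum\omega_DP(D)^2\le\varepsilon/(2n)$. Hence
$$
\mathbb ET^2\le(\kappa\varepsilon)^2+\kappa\varepsilon/(2n)\le2(\kappa\varepsilon)^2 .
$$

**Step 2: An indistinguishable task.** Fix the learner's internal randomness. At each query, reveal the bits of all sets containing the queried point. These bits determine the label. Conditional on everything revealed, the other bits are independent and have their original laws. Resample them to obtain $A'$, $B'$ and $T'$. The learner has the same output $\hat f$ on $A$ and $A'$. The two bit vectors have the same joint law with $\hat f$.

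Let $s(x)=\sum\kappa\omega_D$, where the sum is over unrevealed sets containing $x$. Then $s(x)\le\kappa$, and the spread condition gives $\int s\,dP\ge\kappa\varepsilon/2$. The point $x$ lies in $A\triangle A'$ whenever exactly one of the old and new bits of these sets equals one. This has conditional probability at least $2s(x)(1-2s(x))\ge s(x)$. Thus
$$
\mathbb E\,P(A\triangle A')\ge\kappa\varepsilon/2 .
$$

**Step 3: The boundary constraint.** We have $P(A\triangle A')\le T+T'$. The triangle inequality and Cauchy–Schwarz give
$$
\begin{aligned}
2\,\mathbb E\big[\|\hat f-\mathbf 1_A\|_1\mathbf 1_{\{B\le S\}}\big]
&\ge\mathbb E\big[P(A\triangle A')\mathbf 1_{\{B\le S,\,B'\le S\}}\big]\\
&\ge\frac{\kappa\varepsilon}2-2\sqrt2\,\kappa\varepsilon\sqrt{2\kappa}=\frac{3\kappa\varepsilon}8 .
\end{aligned}
$$
After averaging over the learner's randomness, the left side is at most twice its worst error on $\mathcal C_S$. Therefore $H_{2n}\le C(R_n^{\rm ad}+1/n)$.

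### D.2 Upper bound for non-adaptive learners

Fix $\mathcal F$, $\pi$ and $\rho$ as in Appendix A.2. For a measure $\lambda$ on $V$, define the convex, continuously differentiable function
$$
\Phi(\lambda)=\int\!\!\int_0^1\big(1-\lambda(B(x,t))\big)_+^2\,dt\,dP(x).
$$
For $m\ge1$, let $q_m$ be its minimum over measures of total mass $m$.

**Step 1: Doubling.** Let $\lambda$ attain $q_m$. Then $\partial\Phi/\partial\lambda_z=-2\int g_z\,dP$, where
$$
g_z(x)=\int_{\rho(x,z)}^\infty\big(1-\lambda(B(x,t))\big)_+\,dt .
$$
The integrand vanishes for $t\ge1$, so $g_z\le1$.

If $\delta=\rho(x,x')$, then $B(x',t)\supset B(x,t-\delta)$ and $\rho(x',z)\ge\rho(x,z)-\delta$. It follows that $g_z(x')\le g_z(x)+2\delta$, so $g_z$ is 2-Lipschitz. If $g_z(x)>0$, then $\lambda(B(x,\rho(x,z)))<1$. Taking the farthest such $z$ shows that $\lambda\{z:g_z(x)>0\}\le1$.

By optimality, there is $\theta\ge0$ such that $\int g_z\,dP\le\theta$ for all $z$, with equality when $\lambda_z>0$. Lemma 3 gives a packing $\omega$ of cost at most $S$ and mass $m\theta/4$. It is $m$-spread, because for every $x$,
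$$
\sum_{D\ni x}\omega_DP(D)\le\frac14\sum_{z:\,g_z(x)>0}\lambda_z\int g_z\,dP\le\frac\theta4 .
$$
Thus $m\theta\le4H_m$. For any $\lambda'$ of mass $2m$, convexity gives
$$
\Phi(\lambda')\ge q_m-2\sum_z(\lambda'_z-\lambda_z)\int g_z\,dP\ge q_m-2m\theta .
$$
We conclude that
$$
q_m-q_{2m}\le8H_m. \tag{7}
$$

**Step 2: The last scale.** Put $\ell=\ell(n)$ and $m=2^{2\ell+2}n$. The choice $\lambda=mP$ gives $q_m\le\int r_m\,dP$. The packing $\omega$ of Lemma 4 therefore has $P(\omega)\ge q_m/4$. For every $z$,
$$
\sum_{D\ni z}\omega_DP(D)\le\frac4m\le\frac1n\cdot\frac1{2^\ell n}.
$$
Either $P(\omega)<1/n$, or $\omega$ is $2^\ell n$-spread. In the second case, dividing $\omega$ by $3\ln m$ preserves the spread condition and brings the cost down to $S$. Since $\ln m\le3(\ell+1)$, both cases give
$$
q_m\le4/n+36(\ell+1)H_{2^\ell n}.
$$
Summing (7) from $n$ to $m/2$ and using monotonicity of $H$ yields $q_n\le52\,\Sigma_n[H]$.

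**Step 3: Choosing queries.** Let $\lambda$ attain $q_n$, and put $s(x)=\min\{t:\lambda(B(x,t))\ge1/2\}$. Then $\int s\,dP\le4q_n$. Scan $V$ in increasing order of $s$. Keep $x$ as a center if $B(x,s(x))$ is disjoint from the balls already kept. There are at most $2n$ centers, and every $x$ is within $2s(x)$ of a center.

Group the points by their nearest center. In each group of mass at least $n^{-2}$, query one point drawn from $P$ conditioned on the group. Copy its label to the whole group. For the remaining groups, whose total mass is at most $2/n$, copy the label of a point drawn from $P$. Points $x,y$ in the same group satisfy $\rho(x,y)\le2s(x)+2s(y)$. The error averaged over $\pi$ is thus at most $16q_n+2/n\le C\Sigma_n[H]$.

**Step 4: One design for all tasks.** Consider rules $(\alpha_i,\beta_i)_{i\le2n}$ made of functions with
$$
\alpha_i\ge0,\qquad\sum_i\alpha_i=1,\qquad0\le\beta_i\le n^2,\qquad\int\beta_i\,dP=1 .
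$$
Such a rule queries $Z_i\sim\beta_i\,dP$ and outputs $\sum_i\alpha_i\mathbf 1_A(Z_i)$. Step 3 produces a rule of this form. Its error on $A$ is
$$
\sum_i\Big(\int_A\alpha_i\,dP\int_{A^c}\beta_i\,dP+\int_{A^c}\alpha_i\,dP\int_A\beta_i\,dP\Big).
$$
The rules form a compact metrizable set in the weak topology of $L^2(P)^{4n}$, and this error is continuous on it.

By the minimax theorem, some mixture of rules has error at most $C\Sigma_n[H]$ on every task in $\mathcal F$. The probability measures on a compact metrizable space form a weakly compact set. The finite intersection argument of Appendix B therefore gives one mixture for all of $\mathcal C_S$. It is non-adaptive, so $R^{\rm na}_{2n}\le C\Sigma_n[H]$.

**Step 5: Consequences.** Apply this bound at $2n$ and use Appendix D.1 on each term. This gives $R_{4n}^{\rm na}\le C\Sigma_n[R^{\rm ad}]$. Since $R^{\rm ad}\le R^{\rm na}$, the proof of Corollary 1 applies to both pairs $(H,R^{\rm ad})$ and $(H,R^{\rm na})$. ∎

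## E Proof of Theorem 4 (Agnostic Law)

Write $\gamma(x)=\mathbb E[Y\mid X=x]$. A classifier that predicts $+1$ with probability $f(x)$ has error $\Pr(Y=1)-\int\gamma f\,dP$.

**Step 1: Lower bound.** We use Assouad's method. Fix $m\le n$ and a family $\mathcal D$ from Definition 2. Put $h=\sqrt{m/(2n)}$ and $\gamma=h\sum_D\sigma_D\mathbf 1_D$, with independent uniform signs $\sigma_D$. A Bayes classifier lies in $\mathcal C_S$. The excess error is
$$
h\sum_D\int_D\big|\hat f-\mathbf 1_{\{\sigma_D=1\}}\big|\,dP .
$$
Two laws that differ only in $\sigma_D$ have one-sample Hellinger affinity at least $1-h^2P(D)$. The average error of a test between two laws is at least a quarter of their squared affinity [Tsybakov, 2009, Lemma 2.3]. The average error on $\sigma_D$ is thus at least
$$
\tfrac14(1-h^2P(D))^{2n}\ge\tfrac14(1-P(D))^m,
$$
where we used $(1-t)^{h^2}\le1-h^2t$. Hence $R_n^{\rm ag}\ge hM_m/4$. Taking $\mathcal D=\{\mathcal X\}$ and $m=1$, the left side of the last display also gives $R_n^{\rm ag}\ge c/\sqrt n$. Together these bounds give $R^{\rm ag}_n\ge cG_n$.

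**Step 2: The learner.** Put $J=\lfloor\log_2n\rfloor$. For $1\le j\le J$, let $K_j$ be the integral operator of $k_{2^j}$. Let $K_0$ have kernel one, and put $K_{-1}=0$. Theorem 2, (2) and $G_n\ge n^{-1/2}$ give, for $-1\le j\le J$,
$$
\delta_j:=\sup_{A\in\mathcal C_S}\|\mathbf 1_A-K_j\mathbf 1_A\|_1\le C\,G_n\sqrt{n/2^j}\,\log n. \tag{8}
$$
The learner maximizes $n^{-1}\sum_iY_i(K_J\mathbf 1_A)(X_i)$, to within $1/n$, over a countable $L^1(P)$-dense subset of $\mathcal C_S$. Put
$$
\xi(g)=\frac1n\sum_iY_ig(X_i)-\int\gamma g\,dP .
$$
The excess error is at most $2\delta_J+2\sup_{A\in\mathcal C_S}|\xi(K_J\mathbf 1_A)|+1/n$.

**Step 3: Chaining.** Let $T_j=K_JK_{J-1}\cdots K_j$. Then
$$
K_J\mathbf 1_A=\sum_{j=0}^JT_j\big(\mathbf 1_A-K_{j-1}\mathbf 1_A\big).
$$
The kernel $t_j$ of $T_j$ is doubly stochastic and bounded by $2^j$. Put $\xi_j(y)=\xi(t_j(\cdot,y))$. This is an average of $n$ independent centered variables with variance at most $2^j$ and absolute value at most $2^{j+1}$. Since $2^j\le n$, Bernstein's inequality gives
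$$
\Pr\big(|\xi_j(y)|>t\sqrt{2^j/n}\big)\le2e^{-t/4}\qquad(t\ge1).
$$
With $u_j=4\sqrt{2^j/n}\,\ln n$, it follows that $\mathbb E(|\xi_j(y)|-u_j)_+\le8/n$. For $|g|\le1$,
$$
|\xi(T_jg)|=\Big|\int g\,\xi_j\,dP\Big|\le u_j\|g\|_1+\int(|\xi_j|-u_j)_+\,dP .
$$
Therefore, by (8),
$$
\mathbb E\sup_{A\in\mathcal C_S}|\xi(K_J\mathbf 1_A)|\le\sum_{j=0}^J\big(u_j\delta_{j-1}+8/n\big)\le C\,G_n\log^3n .
$$
Finally, (8) gives $\delta_J\le CG_n\log n$. ∎

## F Proofs for Section 5

**The box.** Let $a$ be the shortest side, and tile the box by boxes with sides in $[a,2a]$. Suppose that $D$ has volume $|D|\le a^d/2$ inside the box. Summing the relative isoperimetric inequality over the tiles gives $b(D)\ge c_d|D|^{1-1/d}/v$. Hence
$$
P(D)(1-P(D))^n\le C_d\,b(D)\,(vP(D))^{1/d}e^{-nP(D)}\le C_d\,b(D)\,(v/n)^{1/d}.
$$
Larger cells contribute an exponentially small total. Disjoint cubes of mass $1/n$ give the matching lower bound for large $n$. ∎

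**Proof of Proposition 1.**

**Step 1: Construction.** Choose $d\ge2^{n'+1}$, and choose $\delta\in(0,1/2)$ with $(1-2\delta)^d\ge1-n^{-2}$. Let $\chi$ be continuous and nondecreasing, with $\chi(0)=d^{-1/2}$ and $\chi=1$ on $[\delta,\infty)$. On $\Omega=(-\frac12,\frac12)^d$, define
$$
p(x)=Z^{-1}\chi\big(\min_i|x_i|\big).
$$
The normalizing constant satisfies $3/4\le Z\le1$. Put $S=3/\sqrt d$.

**Step 2: The risk is large.** The $d$ tasks $\{x_i>0\}$ have boundary mass $2/(Z\sqrt d)\le S$. By symmetry, any two of them disagree on mass $1/2$. Once its randomness is fixed, a learner with $n'$ queries has at most $2^{n'}$ outputs. Each output is at distance less than $1/4$ from at most one task. At least half of the tasks therefore incur error at least $1/4$. Thus $R^{\rm ad}_{n'}\ge1/8$.

**Step 3: An entropy inequality.** Let $I=\{t:\delta<|t|<1/2\}$, and let $P_0$ be uniform on $I^d$. For a product measure, the entropy of a nonnegative function is at most the sum of its expected one-coordinate entropies [Boucheron et al., 2013, Theorem 4.10]. An indicator on a line has entropy at most one, and has entropy zero if it is almost everywhere constant. Let $\nu$ be the unit normal of $D$. The slicing formula for perimeter [Ambrosio et al., 2000, Section 3.11] gives
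$$
P_0(D)\ln\frac1{P_0(D)}\le\frac43\int_{\partial^*D\cap\Omega}\ \sum_{i=1}^d|\nu_i|\,\mathbf 1\{x_j\in I\text{ for all }j\ne i\}\,d\mathcal H^{d-1}.
$$
On $I^d$, the integrand is at most $\sqrt d$ and $p\ge1$. Elsewhere in $\Omega$, at most one term is nonzero and $p\ge d^{-1/2}$. In both cases the integrand is at most $\sqrt d\,p$. Hence
$$
P_0(D)\ln\frac1{P_0(D)}\le\sqrt d\,b(D).
$$

**Step 4: The profile is small.** We have $P\ge(1-n^{-2})P_0$. For a family from Definition 2, separate the cells according to whether $P_0(D)\le n^{-1/2}$. This gives
$$
\begin{aligned}
\sum_DP(D)(1-P(D))^n&\le n^{-2}+\sum_DP_0(D)e^{-nP_0(D)/2}\\
&\le n^{-2}+e^{-\sqrt n/2}+\frac2{\ln n}\sum_DP_0(D)\ln\frac1{P_0(D)} .
\end{aligned}
$$
By Step 3, the last sum is at most $\sqrt d\,S=3$. Hence $M_n(S)\le C/\log n$. ∎
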